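# How many units replace a dither? Parity and crystallographic restrictions in sampled-data extremum seeking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-unit extremum seeking replaces the dither signal by offsets between the inputs of several similar plants, and customarily uses $m+1$ units for $m$ inputs. The least possible number of units is determined here for continuous, time-invariant, sampled-data controllers which keep the units' inputs apart and whose memory ranges over a compact convex set. Practical asymptotic stability is required from all distinct initial inputs and all memory states, for smooth strongly convex steady-state maps on a ball. When $m$ is even, the least number is two. When $m$ is odd, it is the least $M\ge2$ with $M\,G(M-1)\ge m+1$, where $G(n)$ is the largest finite order of an invertible $n\times n$ integer matrix. This number is asymptotic to $(\ln m)^2/(2\ln\ln m)$. Necessity follows from a sharp periodic point theorem for configuration spaces and holds for every sampling period. Sufficiency is established with memoryless controllers which tolerate slightly non-identical units.

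*Key words:* Extremum seeking, sampled-data control, multi-unit systems, topological obstructions, configuration spaces

## 1 Introduction

An extremum seeking controller optimises the steady-state output of a plant for which no model is available. It therefore has to probe the plant in all $m$ input directions. The probing is usually scheduled by a clock, through a periodic dither (Krstić and Wang, 2000) or a prescribed list of test inputs (Teel and Popović, 2001).

When several similar plants, or *units*, are available, the clock can be dispensed with. Srinivasan (2007) estimates the gradient by operating $m+1$ units at fixed offsets; see also Woodward et al. (2009). Khong et al. (2013) develop a sampled-data framework for multiple units with general dynamics. They ask for asymptotic stability from arbitrary initial inputs, and emphasise that the units should not take redundant samples. Schemes with fewer units exist, but rely on devices such as scheduled offsets (Esmaeil-Zadeh-Azar, 2010).

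This raises the question of how many units a continuous, time-invariant feedback actually needs. Fixed offsets require $m+1$. However, the offsets are themselves states of the closed loop, so a small formation can change its shape autonomously and gather the missing directions over several periods. The difficulty is that this must work from *every* initial formation.

The question is answered exactly in this paper, for smooth strongly convex steady-state maps and controllers which keep the inputs of different units apart. Any memory ranging over a compact convex set is allowed, and convergence is required from all distinct initial inputs and all memory states. Two units suffice for every even $m$. For odd $m$, two units serve up to 3 inputs, three up to 17, four up to 23 and five up to 59, and none of these figures can be improved. In particular, five inputs need more units than six do.

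The reason is topological. For odd $m\ge3$, the closed loop with $M$ units is shown to have a periodic orbit whose period is the order of a matrix in $GL_{M-1}(\mathbb Z)$. If the orbit visits at most $m$ inputs, it lies in a hyperplane and cannot detect the slope normal to that hyperplane. Conversely, every such order can be realised as the only period of the formation dynamics, and this yields an extremum seeker with the optimal number of units.

Topological obstructions to global convergence are familiar in feedback stabilisation (Bhat and Bernstein, 2000) and in root finding (McMullen, 1987). Chen et al. (2018) extend Brouwer's theorem to configurations in a different direction, that of adding a point. The closest earlier bound on periods known to the author is the general one by the sum of the Betti numbers (Halpern, 1968). Here that sum is $M!$, whereas the sharp bound obtained below is $G(M-1)=\exp\big((1+o(1))\sqrt{M\ln M}\big)$. The proof uses the cohomology ring computed by Cohen (1976), in the symmetric presentation of Early and Reiner (2018).

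The plants are described in the next section, and the controllers and main result in Section 3. Section 4 proves the periodic point theorem. Necessity is deduced in Section 5 and sufficiency in Section 6. Section 7 examines the role of the assumptions, and Section 8 contains examples.

## 2 Dynamical systems

The Euclidean norm is denoted $\|\cdot\|_2$, and the distance from a point $x$ to a set $\mathcal A$ is denoted $\|x\|_{\mathcal A}$. The class $\mathcal{KL}$ has its usual meaning. There are $M$ time-invariant units, each with a scalar output and an input in
$$\Omega:=\{u\in\mathbb R^m\mid\|u\|_2\le2\}.$$
Superscripts label the units. The first assumption is adapted from Khong et al. (2013).

**Assumption 1** *Unit $i$ has a state $x^i$ in a Banach space and an output $y^i=h_i(x^i)$, where $h_i$ is Lipschitz on bounded sets. For each constant input $u\in\Omega$ there is a nonempty closed set $\mathcal A_i(u)$ on which $h_i$ takes a single value $Q_i(u)$. All these sets lie within a distance $R$ of the origin. For each $\Delta>0$ there is a $\beta\in\mathcal{KL}$ such that*
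$$\|x^i(t)\|_{\mathcal A_i(u)}\le\beta(\|x^i(0)\|_{\mathcal A_i(u)},t)\quad\forall t\ge0$$
*for all $i$, all constant $u\in\Omega$ and all $\|x^i(0)\|_{\mathcal A_i(u)}\le\Delta$.*

**Assumption 2** *The average map $Q:=\frac1M\sum_iQ_i$ is twice continuously differentiable. For some $0<\ell\le L$, it satisfies $|Q|\le L$ and $\ell I\le\nabla^2Q\le LI$ on $\Omega$. Its minimiser $u^*$ satisfies $\|u^*\|_2\le1$.*

The constants $\ell,L,R$, the Lipschitz bounds and the functions $\beta$ are called the *design data*. They are known to the designer, while the units are not. The units are *$\gamma$-similar* if $|Q_i-Q|\le\gamma$ on $\Omega$ for all $i$.

Given a sampling period $T>0$, unit $i$ receives the input $u^i_k$ on $[kT,(k+1)T)$, and $y^i_k:=y^i(kT)$. Write $u_k:=(u^1_k,\dots,u^M_k)$, define $y_k$ likewise, and let
$$\|u_k\|_*:=\max_i\|u^i_k-u^*\|_2 .$$
The following is (Khong et al., 2013, Lemma 10), with the dependence of $T$ made explicit.

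**Lemma 3** *Under Assumption 1, given $\Delta,\nu>0$, there is a $T>0$, depending only on these and the design data, such that $|y^i_{k+1}-Q_i(u^i_k)|\le\nu$ for all $i$ and $k\ge0$, all input sequences, and all $\|x^i(0)\|_{\mathcal A_i(u_0^i)}\le\Delta$.*

**PROOF.** Let $\beta$ correspond to $\Delta':=\max\{\Delta,2R+1\}$, and let $L_h>0$ be a Lipschitz bound for the $h_i$ on the ball of radius $R+1$. Choose $T$ with $\beta(\Delta',T)\le\min\{1,\nu/L_h\}$. A unit which begins a period within $\Delta'$ of its attractor ends it with an output error of at most $\nu$, and within $2R+1$ of the next attractor. The claim follows by induction. □

## 3 Multi-unit extremum seeking controllers

For $X\subset\mathbb R^m$, let $\mathrm{Conf}_M(X)$ be the set of $M$-tuples of distinct points of $X$.

**Definition 4** *An* admissible controller *consists of a nonempty compact convex subset $K$ of a Banach space and a continuous map*
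$$F:\mathrm{Conf}_M(\Omega)\times K\times\mathbb R^M\to\mathrm{Conf}_M(\Omega)\times K,$$
*such that the distances between the $M$ inputs returned by $F$ are bounded below by a positive constant. It operates according to*
$$(u_{k+1},\xi_{k+1})=F(u_k,\xi_k,y_{k+1}).\tag{1}$$
*It is* memoryless *if $K$ is a single point.*

Equation (1) is a single-valued, multi-unit version of the state-update form of Teel and Popović (2001), with one sample per unit and update. The memory $\xi$ may hold bounded filter states, past samples or Hessian estimates. The separation may be as small as the designer likes. It expresses a weak form of non-redundancy, namely that two units never perform the same experiment simultaneously.

**Definition 5** *$M$ units are said to* suffice *for $m$ inputs if, for all design data and all $\Delta,\mu>0$, there exist an admissible controller, $T,\gamma>0$ and $\bar\beta\in\mathcal{KL}$ such that*
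$$\|u_k\|_*\le\bar\beta(\|u_0\|_*,k)+\mu\quad\forall k\ge0\tag{2}$$
*for all $\gamma$-similar units satisfying Assumptions 1 and 2 with those data, all $u_0\in\mathrm{Conf}_M(\Omega)$, all $\xi_0\in K$, and all $\|x^i(0)\|_{\mathcal A_i(u^i_0)}\le\Delta$.*

For $n\ge1$, let $G(n)$ be the largest finite order of an element of $GL_n(\mathbb Z)$. The *crystallographic restriction* (Hiller, 1985) states that this group has an element of order $N$ if and only if
$$\sum p^{\alpha-1}(p-1)\le n,\tag{3}$$
where the sum is over the prime powers $p^\alpha\neq2$ in the prime factorisation of $N$. Moreover, $\ln G(n)\sim\sqrt{n\ln n}$ (Levitt and Nicolas, 1998). The main result is as follows.

**Theorem 6** *In the sense of Definition 5, $M$ units suffice for $m$ inputs if and only if $M\ge2$ and either*

(i) *$m$ is even, or*

(ii) *$m$ is odd and $M\,G(M-1)\ge m+1$.*

*In both cases the controller can be taken to be memoryless.*

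Necessity is contained in Theorem 12 and sufficiency in Theorem 16. For large odd $m$, the least sufficient $M$ satisfies $(M-1)G(M-2)\le m<M\,G(M-1)$. Hence $\ln m\sim\sqrt{M\ln M}$, that is,
$$M\sim\frac{(\ln m)^2}{2\ln\ln m}.$$

## 4 Unavoidable periodic orbits

This section is devoted to the following result, which does not involve the plants.

**Theorem 7** *Let $m\ge3$ be odd, $M\ge2$, and $K$ a nonempty compact convex subset of a Banach space. Let $f$ map $X:=\mathrm{Conf}_M(\Omega)\times K$ continuously into a compact subset of $X$. Then $f^N$ has a fixed point for some $N$ which is the order of an element of $GL_{M-1}(\mathbb Z)$. In particular, $N\le G(M-1)$.*

### 4.1 The cohomology ring

For a finite set $B$ of at least three integers, let $V(B)$ be the rational vector space generated by alternating symbols $[ijk]$, with $i,j,k\in B$ distinct, subject to
$$[jkl]-[ikl]+[ijl]-[ijk]=0.\tag{4}$$
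A symbol, considered up to sign, is called a *triangle*. The four triangles in (4) are the *faces* of the *tetrahedron* $ijkl$.

For any $o\in B$, the elements $\omega_{ij}:=[oij]$ with $i<j$ span $V(B)$, since $[ijk]=\omega_{ij}+\omega_{jk}+\omega_{ki}$. They are independent, because the map
$$[ijk]\mapsto e_i\wedge e_j+e_j\wedge e_k+e_k\wedge e_i\in\textstyle\bigwedge^2\mathbb Q^B\tag{5}$$
respects (4) and sends them to independent vectors.

Let $H(B)$ be the symmetric algebra of $V(B)$ modulo the squares of all triangles. Equivalently, its relations are
$$\omega_{ij}^2=0,\qquad\omega_{ij}\omega_{jk}+\omega_{jk}\omega_{ki}+\omega_{ki}\omega_{ij}=0.\tag{6}$$
By Cohen (1976), for odd $m\ge3$ this is the rational cohomology ring of $\mathrm{Conf}_{|B|-1}(\mathbb R^m)$, with polynomial degree $d$ corresponding to cohomological degree $d(m-1)$. It has dimension $(|B|-1)!$ and top polynomial degree $|B|-2$. The description by triangles is that of Early and Reiner (2018). It shows that all permutations of $B$ act on $H(B)$.

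**Lemma 8** (i) *An element of $V(B)$ whose square vanishes in $H(B)$ is a multiple of a triangle.*

(ii) *A nontrivial linear relation among at most four distinct triangles is a multiple of a relation (4).*

**PROOF.** (i) Write the element as $\sum_{i<j}a_{ij}\omega_{ij}$ and set $a_{ji}:=-a_{ij}$. Comparing its square with (6) gives $a_{ij}a_{kl}=0$ for disjoint pairs, and
$$a_{ij}a_{jk}=a_{jk}a_{ki}=a_{ki}a_{ij}$$
for triples. If two pairs have nonzero coefficients, they must therefore meet. Call them $ij$ and $jk$; then $a_{ij}=a_{jk}=a_{ki}$. Every other pair is disjoint from one of these three, so the element is $a_{ij}[ijk]$. Otherwise it is a multiple of a single $\omega_{ij}$.

(ii) By (5), every edge of a triangle occurring in the relation belongs to another such triangle. Two triangles share at most one edge. Hence there are exactly four, say $ijk$, $ijl$, $jkl'$ and $kil''$. The edges $jl$ and $il$ force $l=l'=l''$, and (5) determines the ratios of the coefficients. □

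### 4.2 The eventual image of an endomorphism

Let $V$ and $H$ correspond to the set $\{0,\dots,M\}$, and let $\phi$ be a unital, degree-preserving algebra endomorphism of $H$. Choose $s$ so large that $\phi$ is invertible on $W:=\phi^s(V)$. Call a subset $B$ of at least three elements *full* if $V(B)\subset W$, and call a maximal full subset a *block*.

**Lemma 9** *With $B$ ranging over the blocks,*
$$\phi^s(H)\cong\bigotimes_BH(B)\quad\text{and}\quad\sum_B(|B|-2)\le M-1 .$$
*Furthermore, $\phi$ permutes the spaces $V(B)$, as well as the lines spanned by their triangles.*

**PROOF.** Let $\mathcal T$ be the set of triangles lying in $W$. By Lemma 8(i), $\phi$ sends each triangle to a multiple of a triangle. Being invertible on $W$, it permutes the finitely many lines spanned by members of $\mathcal T$. Hence
$$\rho:=(\phi|_W)^{-s}\phi^s$$
is a projection of $V$ onto $W$ which sends each triangle to zero or a multiple of a member of $\mathcal T$. In particular, $\mathcal T$ spans $W$.

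Let $A$ be the symmetric algebra of $W$ modulo the squares of the members of $\mathcal T$. Inclusion and $\rho$ induce homomorphisms $A\to H\to A$ whose composition is the identity. Thus $A$ is identified with the subalgebra of $H$ generated by $W$, which is $\phi^s(H)$.

Apply $\rho$ to a relation (4). By Lemma 8(ii), one of the following holds:

(a) the terms which are multiples of any given triangle cancel among themselves;

(b) the four terms are nonzero multiples of the faces of a full tetrahedron.

It is shown next that *if $ijkp$ and $ijkq$ are full and $p\ne q$, then $[ipq]\in W$.* Suppose not, and consider the tetrahedron $ijpq$. Its faces $[ijp]$ and $[ijq]$ are fixed by $\rho$. In case (b), the full tetrahedron would have these two faces, so it would be $ijpq$ itself, contrary to the supposition. So (a) holds, and the images of the other two faces cancel one fixed face each. Thus $\rho[ipq]$ is a nonzero multiple of $[ijp]$ or $[ijq]$. The same argument for $ikpq$ makes it a nonzero multiple of $[ikp]$ or $[ikq]$, which is a contradiction.

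Now let two full sets $B,B'$ share a triangle $ijk$. The space $V(B\cup B')$ is spanned by the triangles $[ipq]$. Each of these lies in $V(B)$, lies in $V(B')$, or is covered by the preceding claim. So $B\cup B'$ is full. Consequently, each member of $\mathcal T$ belongs to exactly one block.

For a block $B$ and any triangle $t$, set $\pi_B(t):=\rho(t)$ if $\rho(t)$ is a multiple of a triangle of $B$, and $\pi_B(t):=0$ otherwise. This respects (4) in case (a). It also does so in case (b), since the faces of a full tetrahedron belong to a single block. Hence $\pi_B$ extends linearly to $V$. It is the identity on $V(B)$ and vanishes on $V(B')$ for every other block $B'$. Therefore $W=\bigoplus_BV(B)$.

Each defining relation of $A$ involves only one block, so $A\cong\bigotimes_BH(B)$. The top degree of $A$ is then $\sum_B(|B|-2)$, which cannot exceed the top degree $M-1$ of $H$.

Finally, two members of $\mathcal T$ belong to the same block exactly when they are joined by a chain in which consecutive triangles are faces of a common full tetrahedron. By Lemma 8(ii), the permutation of $\mathcal T$ induced by $\phi$ permutes the full tetrahedra. It therefore permutes the blocks. □

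**Lemma 10** *Let $\theta$ be an automorphism of $V(B)$ which permutes the lines spanned by triangles, and whose eigenvalues are algebraic integers. Then $GL_{|B|-2}(\mathbb Z)$ has an element of finite order $e$ such that $\theta^j$ has nonzero trace on $H(B)$ for every positive multiple $j$ of $e$.*

**PROOF.** Let $b:=|B|$. It is first shown that $\theta=\lambda\sigma$ for a nonzero rational $\lambda$ and a permutation $\sigma$ of $B$. This is trivial for $b=3$.

For $b\ge4$, Lemma 8(ii) shows that the induced permutation of triples preserves tetrahedra. It is thus an automorphism of the Johnson graph, in which two triples are adjacent if they share two elements. Every such automorphism is induced by a permutation $\sigma$ of $B$, possibly composed with complementation when $b=6$ (Brouwer et al., 1989, Section 9.1). Complementation sends the faces of a tetrahedron to four triples with a common pair, so it is excluded. Now $\sigma^{-1}\theta$ multiplies each triangle by a scalar. By Lemma 8(ii), these scalars agree on the faces of each tetrahedron, so they have a common value $\lambda$.

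A power of $\lambda$ is an eigenvalue of a power of $\theta$. Hence the rational number $\lambda$ is an integer. Writing $H_d(B)$ for the part of degree $d$,
$$\operatorname{tr}(\theta^j\mid H(B))=1+\sum_{d\ge1}\lambda^{jd}\operatorname{tr}(\sigma^j\mid H_d(B)).\tag{7}$$
The traces on the right are integers, being those of rational matrices of finite order.

*Case 1: $b$ is prime and $\sigma$ is a $b$-cycle.* Take $e=2$, the order of $-I$, and let $j$ be even. If $|\lambda|\ge2$, then (7) is congruent to 1 modulo $\lambda$. If $|\lambda|=1$, then (7) is the trace of $\sigma^j$ on $H(B)$. A rational matrix whose $b$-th power is the identity has trace congruent to its size modulo the prime $b$. Here the size is $(b-1)!$, which is not divisible by $b$. In both cases (7) is nonzero.

*Case 2: all other $\sigma$.* Take $e:=\operatorname{lcm}(2,\operatorname{ord}\sigma)$. For multiples $j$ of $e$, all terms of (7) are nonnegative, so the trace is positive. It remains to find the matrix.

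If $\sigma$ has at least two cycles, take for each cycle, of length $l$ say, the companion matrix of $1+x+\dots+x^{l-1}$. Their direct sum has size at most $b-2$ and order $\operatorname{ord}\sigma$. If $\sigma$ is a single cycle, then $b$ is composite, and the companion matrix of the $b$-th cyclotomic polynomial has the same two properties. Pad the matrix with an identity to size $b-2$, and negate it if its order is odd. The result has order $e$. □

### 4.3 Proof of Theorem 7

The set $X$ is relatively open in the convex set $\Omega^M\times K$, so it is an absolute neighbourhood retract (ANR). It is homotopy equivalent to $\mathrm{Conf}_M(\mathbb R^m)$, as is seen by contracting $K$ and scaling $\Omega$ into its interior. Hence $f$ induces an endomorphism $\phi$ of $H$. Its eigenvalues are algebraic integers, since it comes from integral cohomology.

The Lefschetz theorem states that a continuous map of an ANR into a compact subset of itself has a fixed point if its Lefschetz number is nonzero (Granas and Dugundji, 2003). As $m-1$ is even, the Lefschetz number of $f^N$ is $\operatorname{tr}(\phi^N\mid H)$. This equals the trace on $\phi^s(H)$, because $\phi$ is nilpotent on the quotient space.

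Consider a cycle, of length $c$, of the permutation of blocks in Lemma 9. Its blocks have a common size $b$. Apply Lemma 10 to $\theta:=\phi^c|_{V(B)}$, for one block $B$ in the cycle, to obtain a matrix $E$ of size $b-2$ and order $e$. The integer matrix
$$(v_1,\dots,v_c)\mapsto(v_2,\dots,v_c,Ev_1)$$
has size $c(b-2)$ and order $ce$.

By Lemma 9, the direct sum of these matrices over all cycles has size at most $M-1$. After padding with an identity, it is an element of $GL_{M-1}(\mathbb Z)$ whose order $N$ is a multiple of every $ce$.

The map $\phi^N$ preserves each factor of the tensor product in Lemma 9, and acts on it as a conjugate of the corresponding $\theta^{N/c}$. Its trace is therefore a product of nonzero numbers. If there are no blocks, then $N=1$ and the trace is 1. Hence $f^N$ has a fixed point. □

**Remark 11** *Parity enters through the degrees of the cohomology classes. For even $m$ the generators have odd degree, and the terms of the Lefschetz number can cancel for every iterate.*

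## 5 Necessity

Too few units fail even for identical first-order plants with a quadratic cost,
$$\dot x^i=-x^i+Q(u^i),\qquad y^i=x^i,\qquad Q(u)=\|u-u^*\|_2^2+b.\tag{8}$$

**Theorem 12** *Suppose that $M=1$, or that $M\ge2$, $m$ is odd and $M\,G(M-1)\le m$. For every admissible controller and every $T>0$, there exist $\|u^*\|_2=1$, $b\in[-5,-1]$ and an initial condition with $|x^i(0)-Q(u^i_0)|\le4$, such that the closed loop with the units (8) satisfies*
$$\|u^i_k-u^*\|_2\ge1\quad\text{for all }i\text{ and }k.$$

**PROOF.** First connect the controller to the units (8) with the cost $Q_0(u):=\|u\|_2^2$. At the sampling instants,
$$x^i_{k+1}=e^{-T}x^i_k+(1-e^{-T})Q_0(u^i_k),\qquad(u_{k+1},\xi_{k+1})=F(u_k,\xi_k,x_{k+1}).$$
This is a continuous self-map of $\mathrm{Conf}_M(\Omega)\times K\times[0,4]^M$. By the separation in Definition 4, its image lies in a compact subset.

If $M=1$, the map has a fixed point by Schauder's theorem. Otherwise $m\ge5$, and Theorem 7 gives an orbit of period at most $G(M-1)$. In either case there is a trajectory along which the units together use at most $m$ different inputs.

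These inputs lie in a hyperplane $\{u\mid n^Tu=s\}$ with $\|n\|_2=1$. After reversing $n$ if necessary, $s\in[-2,0]$. The cost
$$Q(u):=Q_0(u)-2(n^Tu-s)=\|u-n\|_2^2+2s-1$$
agrees with $Q_0$ on the hyperplane. The same trajectory therefore solves the closed loop with cost $Q$. Its minimiser $u^*=n$ is at distance $1-s\ge1$ from the hyperplane. □

All the plants in Theorem 12 satisfy Assumptions 1 and 2 with the same design data: $\ell=2$, $L=R=8$, Lipschitz bound 1 and $\beta(s,t)=se^{-t}$. Thus (2) fails for $\Delta=4$ and every $\mu<1$, which proves necessity in Theorem 6.

**Remark 13** *The periodic orbit may be unstable. By continuity, however, an open set of initial conditions follows it for any prescribed length of time. The uniform estimate (2) therefore cannot be recovered by discarding a set of initial conditions with empty interior.*

## 6 Asymptotically stable convergence

Suppose that $M\ge2$ and that (i) or (ii) of Theorem 6 holds. Let $N:=m$ if $m$ is even and $N:=G(M-1)$ if $m$ is odd, so that $MN\ge m+1$. The controller constructed below drives the shape of the formation towards one of finitely many cycles of length $N$. Each cycle probes enough points to estimate a gradient.

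### 6.1 Formation dynamics

Let $Y_n$ be the set of $n$-tuples of distinct nonzero vectors in $\mathbb R^m$. It describes the offsets of $n$ units from a reference unit.

**Lemma 14** *There exist positive integers $n_1,\dots,n_r$ with sum $M-1$, and a linear map $\tau$ preserving $Y:=Y_{n_1}\times\dots\times Y_{n_r}$, such that $\tau^N$ is the identity and $\tau^j$ has no fixed point in $Y$ for $0<j<N$.*

**PROOF.** If $m$ is even, identify $\mathbb R^m$ with $\mathbb C^{m/2}$. Take $Y=Y_{M-1}$ and let $\tau$ be multiplication by a primitive $N$-th root of unity.

Let $m$ be odd. For a prime $p$, cyclic relabelling of the points $0,v_1,\dots,v_{p-1}$ induces the map
$$\sigma_p(v_1,\dots,v_{p-1}):=(v_2-v_1,\dots,v_{p-1}-v_1,-v_1)$$
of $Y_{p-1}$, which has order $p$. A fixed point would satisfy $v_j=jv_1$ and $pv_1=0$, so there is none.

For each prime power $p^\alpha\ne2$ in the factorisation of $N$, take $q:=p^{\alpha-1}$ copies of $Y_{p-1}$, and act on their product by
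$$(\zeta_1,\dots,\zeta_q)\mapsto(\zeta_2,\dots,\zeta_q,\sigma_p\zeta_1).$$
This map has order $p^\alpha$, and its $q$-th power has no fixed point. By (3), these factors use at most $M-1$ vectors in total. Make up the total with copies of $Y_1$ on which the action is trivial.

Let $\tau$ be the product map, negated if $N\equiv2\pmod4$. In that case $\tau^{N/2}=-I$, which has no fixed point in $Y$. Thus $\tau$ has order $N$, and every subgroup of prime order of the group it generates acts freely. The whole group therefore acts freely. □

**Lemma 15** *There exist a compact metric space $Z$, a finite set $P\subset Z$ and continuous maps*
$$g:Z\to Z,\qquad d=(d^1,\dots,d^M):Z\to\mathrm{Conf}_M(\mathbb R^m),\qquad S:\mathrm{Conf}_M(\mathbb R^m)\to Z$$
*with the following properties:*

(i) *$S\circ d$ is the identity, and $S$ is unchanged by a common translation of the $M$ points.*

(ii) *$P$ is a union of cycles of $g$ of length $N$. For each such cycle $O$, the points $d^i(z)$, with $z\in O$ and $1\le i\le M$, affinely span $\mathbb R^m$.*

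(iii) *For each open $U\supset P$ there is an integer $J$ such that every trajectory of $g$ has at most $J$ terms outside $U$.*

**PROOF.** Take $Y$ and $\tau$ as constructed in Lemma 14. Let $E_0:Y\to\mathbb R$ be the sum of $\|v\|_2^2+\|v\|_2^{-2}$, where $v$ runs over the component vectors and the differences of two components within the same factor. This function is smooth, semialgebraic and $\tau$-invariant, and has compact sublevel sets. A smooth semialgebraic function has finitely many critical values, so its critical set is compact.

Since the action is free, $Y/\tau$ is a smooth manifold. A small, compactly supported perturbation on this quotient turns $E_0$ into a Morse function. Its lift $E$ is $\tau$-invariant, has compact sublevel sets, and has a finite critical set $P$.

Let $Z$ be a sublevel set of $E$ at a level above all critical values. Let $\Phi_t$ be the negative gradient flow of $E$ for a $\tau$-invariant metric. Following this flow until it first meets $Z$ defines a retraction $\varrho:Y\to Z$ (Milnor, 1963). Set
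$$g:=\tau\circ\Phi_1 .$$
On $P$ this map equals $\tau$, so $P$ consists of cycles of length $N$. The continuous function $E-E\circ g$ is nonnegative and vanishes only on $P$. It is thus bounded away from zero on the compact set $Z\setminus U$. Since $E$ is bounded on $Z$, (iii) follows.

It remains to realise $Z$ by formations. Let $\Lambda$ multiply the $s$-th factor of $Y$ by $\epsilon^s$, and note that $\Lambda Y=Y$. As $Z$ is compact, for small $\epsilon>0$ the vectors from different factors have different lengths throughout $\Lambda Z$. Hence $\Lambda Z\subset Y_{M-1}\subset Y$.

Choose disjoint closed balls in the open set $Y_{M-1}$, centred at the points $\Lambda z$, $z\in P$. For each $z\in P$, choose points $q^1_z,\dots,q^M_z\in\mathbb R^m$ such that $(q_z^2-q_z^1,\dots,q_z^M-q_z^1)$ lies in the interior of the corresponding ball. This is a nonempty open condition. It can therefore be met with any $m+1$ of the $M|P|$ points affinely independent.

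Let $\Theta$ be a homeomorphism of $Y_{M-1}$, equal to the identity outside the balls, which moves each centre to the chosen tuple of differences. Let $d^1:Z\to\mathbb R^m$ be continuous with $d^1(z)=q^1_z$ on $P$. Define
$$d^{i+1}(z):=d^1(z)+(\Theta\Lambda z)_i,\quad1\le i<M,$$
$$S(u):=\varrho\big(\Lambda^{-1}\Theta^{-1}(u^2-u^1,\dots,u^M-u^1)\big).$$
Then (i) holds by construction. Also $d^i(z)=q^i_z$ on $P$, so (ii) follows from $MN\ge m+1$. □

The periodic points of $g$ are exactly those in $P$. For odd $m\ge 3$ and small $a>0$, the self-map $u\mapsto a\,d(g(S(u/a)))$ of $\mathrm{Conf}_M(\Omega)$ therefore shows that the bound $G(M-1)$ in Theorem 7 is attained.

### 6.2 The controller

By Lemma 15(ii), the vectors $(1,d^i(z))$ belonging to a cycle $O$ span $\mathbb R^{m+1}$. Hence there are weights $w^i(z)\in\mathbb R^m$ with
$$\sum_{z\in O}\sum_iw^i(z)=0,\qquad\sum_{z\in O}\sum_iw^i(z)d^i(z)^T=I.\tag{9}$$
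Extend each $w^i$ continuously from $P$ to $Z$. Let $\Pi$ be the Euclidean projection onto the closed ball of radius $3/2$ about the origin. For an amplitude $a>0$ and a gain $\eta>0$, the controller is
$$\begin{aligned}z_k&:=S(u_k/a),\qquad c_k:=u^1_k-a\,d^1(z_k),\\ \delta_k&:=-\frac\eta a\sum_iw^i(z_k)\,y^i_{k+1},\\ u^i_{k+1}&:=\Pi(c_k+\delta_k)+a\,d^i(g(z_k)).\end{aligned}\tag{10}$$
It is continuous and memoryless. Provided $a\|d^i\|_2\le1/2$ on $Z$, it returns inputs in $\Omega$. They are uniformly separated because $Z$ is compact, so the controller is admissible.

### 6.3 Convergence proof

**Theorem 16** *Given the design data and $\Delta,\mu>0$, there exist $a,\eta,\gamma,T>0$ and $\kappa\in(0,1)$ such that the controller (10) achieves*
$$\|u_k\|_*\le2\kappa^k\|u_0\|_*+\mu\quad\forall k\ge0$$
*for all units and initial conditions specified in Definition 5.*

**PROOF.** Throughout, $a\le1$ is small and $\eta\le a^3$, so that in particular $\eta L\le1/2$. The letter $C$ and the symbol $O(\cdot)$ involve constants depending only on $\ell$, $L$, $M$, $N$, $d$ and $w$. Take $\gamma:=a^2/2$, and take $T$ from Lemma 3 with $\nu:=a^2/2$. Then
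$$|y^i_{k+1}-Q(u^i_k)|\le a^2,\qquad\|\delta_k\|_2\le C\eta/a\le Ca^2.\tag{11}$$
By Lemma 15(i), $z_{k+1}=g(z_k)$ and $c_{k+1}=\Pi(c_k+\delta_k)$ for $k\ge0$. For $k\ge1$ it follows that $u^i_k=c_k+a\,d^i(z_k)$, $\|c_k\|_2\le3/2$ and $\|c_{k+1}-c_k\|_2\le\|\delta_k\|_2$.

Fix $k\ge1$, let $j$ range over $k,\dots,k+N-1$, and put $\tilde c:=c_k+\sum_j\delta_j$. The projection is dealt with first. One has $c_{j+1}=c_j+\delta_j-t_jc_{j+1}$, where $t_j\ge0$, and $t_j>0$ only if $\|c_{j+1}\|_2=3/2$. In that case
$$c_{j+1}^T(c_{k+N}-u^*)\ge\tfrac94-Ca^2-\tfrac32\ge0.$$
Since $\tilde c=c_{k+N}+\sum_jt_jc_{j+1}$, it follows that
$$\|c_{k+N}-u^*\|_2\le\|\tilde c-u^*\|_2.\tag{12}$$

By (11) and Taylor's theorem,
$$y^i_{j+1}=Q(c_k)+a\,d^i(z_j)^T\nabla Q(c_k)+O(a^2).$$
Consequently,
$$\tilde c=c_k-\frac\eta aD_0(z_k)Q(c_k)-\eta D_1(z_k)\nabla Q(c_k)+O(\eta a),\tag{13}$$
where
$$D_0(z):=\sum_{n=0}^{N-1}\sum_iw^i(g^nz),\qquad D_1(z):=\sum_{n=0}^{N-1}\sum_iw^i(g^nz)\,d^i(g^nz)^T.$$
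By (9), the open set
$$U:=\{z\in Z\mid\|D_0(z)\|_2<a^2,\ \|D_1(z)-I\|_2<a\}$$
contains $P$. Let $J$ be given by Lemma 15(iii). It depends on $a$ but not on $\eta$, so one may set $\eta:=a^3/(J+1)$.

Assumption 2 gives $\nabla Q(u^*)=0$ and $\|\nabla Q\|_2\le3L$, as well as
$$\|c-\eta\nabla Q(c)-u^*\|_2\le(1-\eta\ell)\|c-u^*\|_2\quad\forall c\in\Omega.$$
If $z_k\in U$, then (13) reads $\tilde c=c_k-\eta\nabla Q(c_k)+O(\eta a)$, and (12) yields
$$\|c_{k+N}-u^*\|_2\le(1-\eta\ell)\|c_k-u^*\|_2+C\eta a.$$
If $z_k\notin U$, the same inequality holds with $C\eta/a$ as its last term, by (11) and $\|c_k-u^*\|_2\le5/2$. This occurs for at most $J$ values of $k$. Iterating from $k=1$ gives
$$\|c_{1+nN}-u^*\|_2\le(1-\eta\ell)^n\|c_1-u^*\|_2+Ca+CJ\eta/a,$$
and the last term is at most $Ca^2$.

Since $\Pi$ is nonexpansive and fixes $u^*$, one has $\|c_1-u^*\|_2\le\|u_0\|_*+Ca$. For $k\ge1$, let $n:=\lfloor(k-1)/N\rfloor\ge k/N-1$. Every $u^i_k$ lies within $Ca$ of $c_{1+nN}$. With $\kappa:=(1-\eta\ell)^{1/N}$, it follows that
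$$\|u_k\|_*\le2\kappa^k\|u_0\|_*+Ca.$$
This also holds for $k=0$. Choosing $a$ with $Ca\le\mu$ completes the proof, and with it that of Theorem 6. □

## 7 Relation to schemes with $m+1$ units

The customary count turns out to be forced by either of two additional requirements. Call a controller *symmetric* if relabelling the units in $u_k$ and $y_{k+1}$ relabels them in $u_{k+1}$ and leaves $\xi_{k+1}$ unchanged.

**Proposition 17** *The conclusion of Theorem 12 holds for all $M\le m$ in each of the following situations:*

(i) *$F$ is instead a continuous map $\Omega^M\times K\times\mathbb R^M\to\Omega^M\times K$, and coinciding initial inputs are allowed;*

(ii) *$m$ is odd, and the controller is admissible and symmetric.*

**PROOF.** It suffices to find a trajectory for the cost $Q_0$ which uses at most $M$ different inputs. In (i) the state space is compact and convex, so Schauder's theorem supplies an equilibrium.

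In (ii) one may assume $M\ge2$, so that $m\ge3$. The closed loop descends to the quotient of its state space by the free relabelling action, and this quotient is again an ANR. Its rational cohomology is the invariant part of $H$. For odd $m$, $H$ is the regular representation of the relabelling group; see (d'Antonio and Gaiffi, 2009, Theorem 5). The invariant part thus consists of the constants, and the Lefschetz number is 1. A fixed point in the quotient is a trajectory along which the units merely exchange their inputs. □

In situation (i), $m+1$ units are also enough. The proof of Theorem 16 applies with $Z$ a point, $N=1$ and $d$ the vertices of a simplex. This is a sampled-data form of the method of Srinivasan (2007).

**Remark 18** *The lower bounds depend on continuity, time invariance, convexity of the memory set, and convergence from all initial conditions. They do not apply to switching controllers, to controllers with an oscillator whose phase lies on a circle, or when the designer prescribes the initial formation. Nor does Theorem 6 cover offsets which shrink to zero.*

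## 8 Examples

**Two inputs.** Take $M=2$, let $Z$ be the unit circle, and let $g$ be a quarter turn. Set
$$S(u)=\frac{u^1-u^2}{\|u^1-u^2\|_2},\qquad d(z)=(z,-z),\qquad w^1(z)=-w^2(z)=\frac z2 .$$
Summed over two steps, $D_0=0$ and $D_1=I$ everywhere. The proof of Theorem 16 applies to this explicit controller with $J=0$.

**Five inputs.** With two units, the state space in the proof of Theorem 12 is homotopy equivalent to the sphere $S^4$. If the closed-loop map has degree $\lambda$, its square has Lefschetz number $1+\lambda^2\ne0$. Some trajectory therefore uses at most four inputs, which is too few. With three units, the map $\tau(v_1,v_2)=(v_1-v_2,v_1)$ acts freely on $Y_2$ with order six. Each cycle then probes 18 points, which is enough for up to 17 inputs.

Table 1 lists further values obtained from (3) and Theorem 6.

| Units $M$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
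| $G(M-1)$ | 2 | 6 | 6 | 12 | 12 | 30 | 30 | 60 | 60 |
| Largest odd $m$ | 3 | 17 | 23 | 59 | 71 | 209 | 239 | 539 | 599 |

Table 1. The largest odd number of inputs for which $M$ units suffice.

## 9 Conclusions

The number of units needed for practically stable extremum seeking of smooth strongly convex maps has been determined for continuous, time-invariant controllers with separated inputs and compact convex memory, started from arbitrary distinct inputs and memory states. It is two in even dimensions. In odd dimensions it is governed by the crystallographic restriction and grows slightly more slowly than $(\ln m)^2$. Neither memory nor a longer waiting time reduces it. The controllers attaining the bound rely on a Morse function and use small gains, and their speed of convergence has not been optimised.
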